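\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\newcommand{\LG}{L_{\mathcal G}}

\title{\LARGE A Short Proof of Dynamic Quantized Consensus of Linear\\
Multi-agent Systems under Denial-of-Service Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Feng and Ishii on quantized
consensus under Denial-of-Service (DoS) attacks. The theorem concerns
identical linear agents on a connected undirected graph, with a known bound on
the initial states and a gain that yields consensus over an ideal channel. For
suitable zooming factors, it gives a data rate that prevents quantizer
overflow and a bound on DoS frequency and duration that guarantees consensus.
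We observe that all transition matrices of the consensus error between
successful transmissions contract one and the same norm. The theorem then
follows from a one-step induction, with no loss in the constants, and so does
its leader-follower version. One constant in the original leaderless statement
carries a stray factor $\sigma$, the quantizer accuracy. We prove the
corrected statement for all $\sigma>0$. It implies the printed one for
$\sigma\ge1$, and an example shows that the printed one can fail for
$\sigma<1$.
\end{abstract}

\section{Introduction}

Agents that coordinate over a digital network can send only finitely many bits
at a time, and an adversary may block even these. The first limitation is
handled by dynamic quantization: the agents encode prediction errors on a
scale that shrinks as they approach agreement \cite{li,you}. The second is
known as Denial-of-Service (DoS). It is commonly described by the model of De
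Persis and Tesi \cite{dpt}, which restricts only the average frequency and
duration of the attacks.

The two limitations interact. Prediction errors may grow while packets are
blocked, so the quantizer has to zoom out to keep them in range. For a single
plant, this was analyzed in \cite{wci,fcitd}. For general linear multi-agent
systems, Feng and Ishii \cite[Theorem~1]{fi} obtained an explicit number of
quantization levels that excludes overflow, and an explicit level of DoS below
which consensus is reached. Later papers improve the trade-off by changing the
controller, either holding the scale during attacks \cite{ran} or allowing a
smaller zooming-out factor \cite{tight}. We know of no proof of the theorem
of \cite{fi} itself other than the original one.

The contributions of this paper are the following.
\begin{itemize}
\item We give a short, self-contained proof of that theorem, for the same
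controller and attack model and with a slightly weaker condition on the
zooming-out factor. The argument also proves the leader-follower result
\cite[Theorem~2]{fi}.
\item We correct a misprint in the constant $C_1$ of \cite{fi}. We use the
value that the calculation in \cite{fi} produces. With the printed value, the
theorem is true if the quantizer accuracy satisfies $\sigma\ge1$, but it is
false for $\sigma=1/10$.
\end{itemize}

Let us compare the two proofs more closely. In \cite{fi}, the dynamics between
successful transmissions is block-diagonalized and then solved over the whole
past. The resulting matrix products are bounded by canceling the overshoot of
each attack-free stretch against an attack. A geometric series is summed, and
the outcome is fed into a separate induction for the quantizer. We keep from
\cite{fi} the scaled variables, the sampling at successful transmissions and
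the final estimate of the scale. The block-diagonalization, the solution
formula, the products and the series are all replaced by one triangle
inequality, (\ref{step}) below. The two counting lemmas that \cite{fi} takes
from \cite{ft,fcitd} are obtained from one direct count.

The norm that makes this possible is a classical construction; see Rota and
Strang \cite{rs}. Wakaiki used norms and seminorms of this kind for quantized
self-triggered stabilization and consensus \cite{w1,w2}, and
\cite{wci,liu} use contracting norms for a single plant under DoS. Our
observation is that the condition of \cite{fi} on the zooming-out factor makes
the norm built from the attack-free dynamics contract across attacks as well.

Section II describes the agents and the attacks. Section III proves the
leaderless theorem, and Section IV the leader-follower one. Section V contains
the example concerning $C_1$, and Section VI concludes.

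\textbf{Notation.} We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the
Euclidean and maximum norms and for the matrix norms they induce. Thus
$\|v\|_\infty\le\|v\|\le\sqrt\ell\,\|v\|_\infty$ on $\mathbb R^\ell$. The
spectral radius is $\rho(\cdot)$, the Kronecker product is $\otimes$, and
$\mathbf 1\in\mathbb R^N$ is the vector of ones. The column obtained by
stacking $v$ and $w$ is $(v,w)$. A variable without its agent index is stacked
over the agents, as in $x=(x_1,\dots,x_N)$.

\section{Framework: agents, network and DoS}

\subsection{Communication graph}
There are $N\ge2$ agents on a connected undirected graph $\mathcal G$ with
weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $\LG$ is symmetric and satisfies
$\LG\mathbf 1=0$. Let $\mathbf 1/\sqrt N,\phi_2,\dots,\phi_N$ be orthonormal
eigenvectors of $\LG$, with eigenvalues $0,\lambda_2,\dots,\lambda_N$.

\subsection{System description}
Let $\Delta>0$ be the sampling period, and let the integer $k$ stand for the
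time $k\Delta$. Agent $i$ has state $x_i\in\mathbb R^n$ and obeys
\begin{equation}\label{sys}
x_i(k+1)=Ax_i(k)+Bu_i(k),\quad \|x_i(0)\|_\infty\le C_{x_0},
\end{equation}
where $C_{x_0}>0$ is known. The agents try to transmit at $k=1,2,\dots$. There
is no delay, and acknowledgments tell the senders whether an attempt has
succeeded.

\textbf{Uniform quantizer.} Fix $\sigma>0$ and an integer $R\ge1$. The map
$Q_R$ rounds each entry of a vector to the nearest of the $2R+1$ levels
$0,\pm2\sigma,\dots,\pm2R\sigma$, with ties resolved away from zero. Hence
\begin{equation}\label{quant}
\|y-Q_R(y)\|_\infty\le\sigma\quad\text{if }\|y\|_\infty\le(2R+1)\sigma.
\end{equation}
The quantizer \emph{overflows} if its input lies outside this range.

\subsection{Time-constrained DoS}
The $q$-th attack starts at time $h_q\ge\Delta$ and occupies the set
$H_q=\{h_q\}\cup[h_q,h_q+\tau_q[$, where $\tau_q\ge0$. An instant $k\ge1$ is
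\emph{failed}, for all agents at once, if $k\Delta$ lies in some $H_q$.
Otherwise it is \emph{successful}. Let $n(\tau,t)$ be the number of attacks
starting in $[\tau,t]$, and let $|\Xi(\tau,t)|$ be the total time under attack
in $[\tau,t]$.

\begin{assumption}[DoS frequency]
For some $\eta\ge0$ and $\tau_D>0$, we have
$n(\tau,t)\le\eta+(t-\tau)/\tau_D$ whenever $0<\tau\le t$.
\end{assumption}

\begin{assumption}[DoS duration]
For some $\kappa\ge0$ and $T>1$, we have
$|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$ whenever $0<\tau\le t$.
\end{assumption}

Both bounds extend to $\tau=0$, since no attack starts before $\Delta$. Put
\[
\nu=1/T+\Delta/\tau_D,\qquad c=\eta+\kappa/\Delta .
\]

\begin{lemma}\label{count}
Under Assumptions 1 and 2, at most $c+\nu\ell$ of any $\ell$ consecutive
instants are failed. In particular, if $\nu<1$, a run of failed instants has
length at most $M=\lfloor c/(1-\nu)\rfloor$.
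\end{lemma}

\emph{Proof.} If $k$ is failed, the period $](k-1)\Delta,k\Delta]$ either
contains the start of an attack or is entirely under attack. Of $\ell$
consecutive periods, at most $\eta+\ell\Delta/\tau_D$ are of the first kind
and at most $\kappa/\Delta+\ell/T$ of the second. The sum is $c+\nu\ell$. A run
of $m$ failed instants therefore satisfies $m\le c+\nu m$. \qedp

\section{Leaderless quantized consensus under DoS}

Let $\overline x=\frac1N\sum_ix_i$ and
$\delta=x-\mathbf 1\otimes\overline x$. Consensus means that $\delta(k)\to0$
as $k\to\infty$.

\subsection{Control architecture}
We recall the controller of \cite{fi}. Agent $j$ and its neighbors share an
estimate $\hat x_j$ of $x_j$, and all agents share a scale $\theta$. Initially
$\hat x(0)=0$ and $\theta(0)=\theta_0>0$. The control input is
\begin{equation}\label{ctrl}
u_i(k)=K\sum_{j=1}^Na_{ij}\big(\hat x_j(k)-\hat x_i(k)\big).
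\end{equation}
At instant $k\ge1$, agent $j$ tries to send $Q_R(y_j(k))$, where
\begin{equation}\label{input}
y_j(k)=\big(x_j(k)-A\hat x_j(k-1)\big)/\theta(k-1).
\end{equation}
If $k$ is successful, the updates are
\begin{equation}\label{succ}
\begin{aligned}
\hat x_j(k)&=A\hat x_j(k-1)+\theta(k-1)Q_R(y_j(k)),\\
\theta(k)&=\gamma_1\theta(k-1).
\end{aligned}
\end{equation}
If $k$ is failed, they are
\begin{equation}\label{fail}
\hat x_j(k)=A\hat x_j(k-1),\qquad\theta(k)=\gamma_2\theta(k-1).
\end{equation}
Here $0<\gamma_1<1$ and $\gamma_2>0$ are the zooming-in and zooming-out
factors. The gain $K$ is assumed to satisfy $\rho(A-\lambda_iBK)<1$ for
$i=2,\dots,N$.

\subsection{Dynamics of the closed loop}
Let $e=x-\hat x$, and define
\begin{gather*}
L=\LG\otimes BK,\quad G=I_N\otimes A-L,\quad H=I_N\otimes A+L,\\
\overline A=\begin{bmatrix}G&L\\-L&H\end{bmatrix}.
\end{gather*}
By (\ref{sys}) and (\ref{ctrl}), $x(k+1)=(I_N\otimes A)x(k)-L\hat x(k)$. From
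$\LG\mathbf 1=0$ we get $L\hat x=L(\delta-e)$, and from $\mathbf 1^T\LG=0$ we
get $\overline x(k+1)=A\overline x(k)$. Therefore
\begin{align*}
\delta(k+1)&=G\delta(k)+Le(k),\\
x(k+1)-(I_N\otimes A)\hat x(k)&=-L\delta(k)+He(k).
\end{align*}
Introduce the scaled variables $\alpha=\delta/\theta$, $\xi=e/\theta$ and
$z=(\alpha,\xi)$. The quantizer input (\ref{input}) becomes
\begin{equation}\label{y}
y(k)=[-L\ \ H]\,z(k-1).
\end{equation}
\emph{If $k$ is failed}, then (\ref{fail}) gives
\begin{equation}\label{zfail}
z(k)=(\overline A/\gamma_2)\,z(k-1).
\end{equation}
\emph{If $k$ is successful}, then (\ref{succ}) gives
\begin{equation}\label{zsucc}
\begin{aligned}
\gamma_1\alpha(k)&=[G\ \ L]\,z(k-1),\\
\gamma_1\xi(k)&=y(k)-Q_R(y(k)).
\end{aligned}
\end{equation}

\subsection{Absence of overflow and leaderless consensus}
We first list the quantities of \cite{fi} that enter the statement. Assume
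$\nu<1$. For $0\le m\le M$, define square matrices by
\begin{equation}\label{GL}
[G(m+1)\ \ L(m+1)]=[G\ \ L]\,(\overline A/\gamma_2)^m
\end{equation}
and $J(m+1)=W^TG(m+1)W$, where $W=[\phi_2\cdots\phi_N]\otimes I_n$. The columns
of $W$ are an orthonormal basis of the subspace
\[
\mathcal D=\{(v_1,\dots,v_N)\in\mathbb R^{Nn}:v_1+\dots+v_N=0\},
\]
which contains every $\alpha(k)$. The matrix
$J(1)=\mathrm{diag}(A-\lambda_iBK)_{i\ge2}$ has spectral radius below one. Fix
$\rho(J(1))<d_0<1$ and $C_2\ge1$ such that $\|J(1)^p\|\le C_2d_0^p$ for all
$p\ge0$. The design conditions are
\begin{equation}\label{design}
\begin{gathered}
d_0<\gamma_1<1,\qquad\theta_0\ge C_{x_0}\gamma_1/\sigma,\\
\|J(m+1)\|\le d_0/C_2\quad\text{for }1\le m\le M.
\end{gathered}
\end{equation}
The last one holds for all large $\gamma_2$. Finally, set
\begin{gather}
C_0=\max_{0\le m\le M}\|L(m+1)\|,\quad
\zeta=\max_{0\le m\le M}\|(\overline A/\gamma_2)^m\|,\nonumber\\
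C_1=C_2\sqrt{Nn}\,\max\Big\{2,\ \frac{C_0}{\gamma_1-d_0}\Big\}.\label{C1}
\end{gather}

The proof rests on the next lemma, whose one-paragraph verification is in the
Appendix.

\begin{lemma}\label{norm}
Under (\ref{design}), $|v|_*=\sup_{p\ge0}d_0^{-p}\|G^pv\|$ is a norm on
$\mathcal D$. For $v\in\mathcal D$ and $0\le m\le M$, we have
$G(m+1)v\in\mathcal D$ and
\[
\|v\|\le|v|_*\le C_2\|v\|,\qquad|G(m+1)v|_*\le d_0|v|_*.
\]
\end{lemma}

\begin{theorem}\label{main}
Consider the agents (\ref{sys}) with the controller
(\ref{ctrl})--(\ref{fail}) on the connected undirected graph $\mathcal G$. Let
the attacks satisfy Assumptions 1 and 2 with $1/T+\Delta/\tau_D<1$. Suppose
that (\ref{design}) holds and that
\begin{equation}\label{rate}
2R+1\ge\|[-L\ \ H]\|_\infty\,\zeta\,\frac{\sqrt{C_1^2+Nn}}{\gamma_1}.
\end{equation}
\begin{itemize}
\item[\textbf{i)}] The quantizer never overflows.
\item[\textbf{ii)}] The agents reach consensus, at an exponential rate, if also
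\begin{equation}\label{dos}
\frac1T+\frac\Delta{\tau_D}<\frac{-\ln\gamma_1}{\ln\gamma_2-\ln\gamma_1}.
\end{equation}
\end{itemize}
\end{theorem}

\emph{Proof.} \textbf{i)} Put $\varepsilon=\sigma/\gamma_1$. We show that
\begin{equation}\label{inv}
|\alpha(s)|_*\le C_1\varepsilon,\qquad\|\xi(s)\|_\infty\le\varepsilon
\end{equation}
for $s=0$ and for every successful $s$. The choice of $\theta_0$ gives
$\|\xi(0)\|_\infty\le\varepsilon$ and $\|\alpha(0)\|_\infty\le2\varepsilon$,
so $|\alpha(0)|_*\le2C_2\sqrt{Nn}\,\varepsilon\le C_1\varepsilon$.

Suppose (\ref{inv}) holds at $s$. By Lemma \ref{count}, the next successful
instant is $s'=s+m+1$ with $0\le m\le M$. For $s\le k<s'$, (\ref{zfail}) gives
$z(k)=(\overline A/\gamma_2)^{k-s}z(s)$, and so
\begin{equation}\label{zbound}
\|z(k)\|\le\zeta\varepsilon\sqrt{C_1^2+Nn}.
\end{equation}
By (\ref{y}) and (\ref{rate}), there is no overflow at $s+1,\dots,s'$. Hence
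$\|\xi(s')\|_\infty\le\varepsilon$ by (\ref{quant}) and (\ref{zsucc}).
Moreover, (\ref{zsucc}) and (\ref{GL}) give
\[
\gamma_1\alpha(s')=G(m+1)\alpha(s)+L(m+1)\xi(s).
\]
The last term lies in $\mathcal D$ because the other two do. By Lemma
\ref{norm} and (\ref{C1}),
\begin{equation}\label{step}
\gamma_1|\alpha(s')|_*\le d_0C_1\varepsilon+C_2C_0\sqrt{Nn}\,\varepsilon
\le\gamma_1C_1\varepsilon.
\end{equation}
Thus (\ref{inv}) holds at $s'$. By induction, overflow never occurs and
(\ref{zbound}) holds for all $k\ge0$.

\textbf{ii)} Since $\nu\ge0$, (\ref{dos}) implies $\gamma_2>\gamma_1$ and
$\gamma:=\gamma_1(\gamma_2/\gamma_1)^\nu<1$. By Lemma \ref{count},
\[
\theta(k)\le\theta_0\gamma_1^k(\gamma_2/\gamma_1)^{c+\nu k}
=\theta_0(\gamma_2/\gamma_1)^c\gamma^k.
\]
As $\alpha$ is bounded by (\ref{zbound}), $\delta(k)=\theta(k)\alpha(k)$ tends
to zero exponentially. \qedp

\begin{remark}\label{compare}
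The hypotheses differ from those of \cite[Theorem~1]{fi} in two places. First,
\cite{fi} requires $\|J(m+1)\|\le\rho(J(1))/C_2$, which implies the last
condition in (\ref{design}). Second, \cite[Eq.~(36)]{fi} has $\sigma C_0$ where
(\ref{C1}) has $C_0$. (The denominator $(1-d)\gamma_1$ there equals
$\gamma_1-d_0$.) This factor is a misprint: the calculation in
\cite[Appendix~A]{fi} leads to (\ref{C1}), and the leader-follower constant in
\cite{fi} has no such factor. For $\sigma\ge1$, the printed constant is at
least (\ref{C1}), so Theorem \ref{main} contains the printed statement. For
$\sigma<1$, that statement can fail, as Section V shows. \qedp
\end{remark}

\begin{remark}
The choice of norm matters. A quadratic Lyapunov function or a Jordan basis
would also make $G$ contract on $\mathcal D$. However, it would bring its own
equivalence constant into (\ref{design}) and (\ref{C1}). For $|\cdot|_*$, this
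constant is at most the given $C_2$, so nothing is lost. \qedp
\end{remark}

\section{Leader-follower consensus under DoS}

\subsection{Framework and dynamics}
Add a leader $x_0(k+1)=Ax_0(k)$ with $\|x_0(0)\|_\infty\le C_{x_0}$. Its
estimate follows (\ref{input})--(\ref{fail}) from $\hat x_0(0)=0$, with error
$e_0=x_0-\hat x_0$. The term $Ka_{i0}(\hat x_0-\hat x_i)$, where $a_{i0}\ge0$,
is added to (\ref{ctrl}). The goal is that
$\tilde\delta=x-\mathbf 1\otimes x_0$ tend to zero. Put
\begin{gather*}
\Phi=\mathrm{diag}(a_{10},\dots,a_{N0})\otimes BK,\qquad\Sigma=L+\Phi,\\
\Pi=I_N\otimes A-\Sigma,\qquad\Omega=I_N\otimes A+\Sigma,\\
\tilde A=\begin{bmatrix}\Pi&\Sigma&-\Phi\\-\Sigma&\Omega&-\Phi\\
0&0&I_N\otimes A\end{bmatrix},
\end{gather*}
and let $\tilde z=(\beta,\xi,\xi_0)=(\tilde\delta,e,\mathbf 1\otimes e_0)/\theta$.
Since $\LG\mathbf 1=0$,
\[
(I_N\otimes B)u=-\Sigma\tilde\delta+\Sigma e-\Phi(\mathbf 1\otimes e_0).
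\]
It follows that
\[
\tilde A\tilde z(k-1)=
\big(\tilde\delta(k)/\theta(k-1),\ y(k),\ \mathbf 1\otimes y_0(k)\big).
\]
If $k$ is failed, this vector equals $\gamma_2\tilde z(k)$. If $k$ is
successful, replacing its last two blocks by their quantization errors gives
$\gamma_1\tilde z(k)$.

\subsection{Result for leader-follower consensus}
The assumption on $K$ is now $\rho(\Pi)<1$. Fix $\rho(\Pi)<\tilde d_0<1$ and
$\tilde C_4\ge1$ with $\|\Pi^p\|\le\tilde C_4\tilde d_0^{\,p}$ for all
$p\ge0$. Let $P(m+1)$, $S(m+1)$ and $Z(m+1)$ be the three square blocks of
$[\Pi\ \ \Sigma\ \ {-\Phi}](\tilde A/\gamma_2)^m$. With maxima over
$0\le m\le M$, set
\begin{gather*}
\tilde C_2=\max_m\|S(m+1)\|+\max_m\|Z(m+1)\|,\\
\tilde\zeta=\max_m\|(\tilde A/\gamma_2)^m\|,\\
\tilde C_3=\tilde C_4\sqrt{Nn}\,
\max\big\{2,\ \tilde C_2/(\gamma_1-\tilde d_0)\big\}.
\end{gather*}
In \cite{fi}, the conditions below are stated after an orthogonal change of
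basis, which preserves the norms involved, and with $\rho(\Pi)$ in place of
$\tilde d_0$ in the bound on $\|P(m+1)\|$.

\begin{theorem}
Consider the leader-follower system above under Assumptions 1 and 2 with
$\nu<1$. Suppose that $\tilde d_0<\gamma_1<1$,
$\theta_0\ge C_{x_0}\gamma_1/\sigma$,
$\|P(m+1)\|\le\tilde d_0/\tilde C_4$ for $1\le m\le M$, and
\begin{equation}\label{rate2}
2R+1\ge\|[-\Sigma\ \ \Omega\ \ {-\Phi}]\|_\infty\,\tilde\zeta\,
\frac{\sqrt{\tilde C_3^2+2Nn}}{\gamma_1}.
\end{equation}
\begin{itemize}
\item[\textbf{i)}] No quantizer ever overflows.
\item[\textbf{ii)}] If (\ref{dos}) also holds, then $\tilde\delta(k)\to0$.
\end{itemize}
\end{theorem}

\emph{Proof.} \textbf{i)} Let $|v|_*=\sup_{p\ge0}\tilde d_0^{-p}\|\Pi^pv\|$ on
all of $\mathbb R^{Nn}$. The proof of Lemma \ref{norm} gives
$\|v\|\le|v|_*\le\tilde C_4\|v\|$ and $|P(m+1)v|_*\le\tilde d_0|v|_*$ for
$0\le m\le M$. Replace (\ref{inv}) by
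\[
|\beta(s)|_*\le\tilde C_3\varepsilon,\qquad
\|(\xi(s),\xi_0(s))\|_\infty\le\varepsilon.
\]
This holds at $s=0$ as before. Suppose it holds at $s$, and let $s'=s+m+1$ be
the next successful instant. Then
$\|\tilde z(k)\|\le\tilde\zeta\varepsilon(\tilde C_3^2+2Nn)^{1/2}$ for
$s\le k<s'$. Since $I_N\otimes A=\Omega-\Sigma$, the third block row of
$\tilde A$ has no larger $\infty$-norm than the second. So (\ref{rate2})
excludes overflow at $s+1,\dots,s'$ for both the followers and the leader, and
$\|(\xi(s'),\xi_0(s'))\|_\infty\le\varepsilon$. Finally,
\begin{align*}
\gamma_1\beta(s')={}&P(m+1)\beta(s)+S(m+1)\xi(s)\\
&+Z(m+1)\xi_0(s),
\end{align*}
and the induction closes because
\[
\gamma_1|\beta(s')|_*\le\tilde d_0\tilde C_3\varepsilon
+\tilde C_4\tilde C_2\sqrt{Nn}\,\varepsilon\le\gamma_1\tilde C_3\varepsilon.
\]

\textbf{ii)} The sequence $\beta$ is bounded by part i), and $\theta(k)\to0$ as
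in Theorem \ref{main}. Hence $\tilde\delta=\theta\beta\to0$. \qedp

\section{Numerical example}

This example shows that the correction in Remark \ref{compare} is needed. Take
two scalar agents with $a_{12}=1$, $A=5$, $B=1$ and $K=5/2$. Let there be no
attacks, and take $\eta=\kappa=0$ and any $T,\tau_D$ with $\nu<1$. Then $M=0$,
so $\gamma_2$ is unconstrained, and
\[
J(1)=0,\quad\zeta=1,\quad C_0=5,\quad\|[-L\ \ H]\|_\infty=15.
\]
Choose $C_2=1$, $d_0=1/4$, $\gamma_1=1/2$, $\sigma=1/10$, $C_{x_0}=1$ and
$\theta_0=5$. With $\sigma C_0$ in place of $C_0$, (\ref{C1}) would give
$C_1=2\sqrt2$. Condition (\ref{rate}) would then read $2R+1\ge30\sqrt{10}$,
which $R=47$ satisfies.

Start from $x(0)=(1,-1)$. Then $x(1)=(5,-5)$, and $y(1)=(1,-1)$ is quantized
without error. Thus $\hat x(1)=(5,-5)$, $\theta(1)=5/2$ and $x(2)=0$.
Consequently $y(2)=(-10,10)$, whereas $(2R+1)\sigma=9.5$, so the quantizer
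overflows at $k=2$. The constant (\ref{C1}) is $C_1=20\sqrt2$, for which
(\ref{rate}) requires $R\ge425$.

\section{Conclusions}

Under the design conditions of \cite{fi}, one norm contracts between any two
consecutive successful transmissions, whether or not an attack separates them.
The scaled state therefore returns to the set (\ref{inv}) at every success.
This gives the data rate bound directly, and consensus follows by counting
failed transmissions. The proof needs the last condition in (\ref{design})
only to obtain $|G(m+1)v|_*\le d_0|v|_*$. Checking this inequality directly
may allow smaller zooming-out factors in particular systems.

\appendix[Proof of Lemma \ref{norm}]

Since $\mathbf 1^T\LG=0$, the matrices $G$, $L$ and $H$ map $\mathcal D$ into
itself. So does $G(m+1)$, being a linear combination of products of them, and
$J(m+1)$ is its matrix on $\mathcal D$ in the orthonormal basis $W$. In
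particular, $\|G^pv\|\le C_2d_0^p\|v\|$ for $v\in\mathcal D$. Together with the
term $p=0$, this gives $\|v\|\le|v|_*\le C_2\|v\|$, so the supremum of
seminorms $|\cdot|_*$ is a norm. For $m=0$ we have $G(1)=G$, and shifting $p$
gives $|Gv|_*\le d_0|v|_*$. For $1\le m\le M$, (\ref{design}) gives
\[
|G(m+1)v|_*\le C_2\|J(m+1)\|\,\|v\|\le d_0|v|_*.
\]
\qedp

\end{document}
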